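# Elementary proofs of the minimality theorems for the regularized trajectories of conically perturbed least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linearly constrained least-squares problems in Hilbert spaces, regularized by Henig dilating cones. Khan and Sama proved three minimality theorems for the resulting trajectories, assuming that the constraint residual at the solution is nonzero and that the regularization is not exact. We give short, self-contained proofs of all three under the same standing assumptions. The main simplification concerns the strict minimality of the state trajectory, originally obtained through multipliers and contingent epiderivatives. We derive it from the fact that a Henig cone contains a ball of known radius around each nonzero point of the original cone. This argument removes the stability and domain hypotheses of the original theorem and gives an explicit constant that cannot be increased in general.

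**Keywords** Conical regularization · Henig dilating cones · Strict minimizers · Vector optimization · Stability

**Mathematics Subject Classification** 90C20 · 90C29 · 90C31

## 1 Introduction

Let $S:U\to H$ and $G:U\to Y$ be bounded linear operators between real Hilbert spaces, and let $C\subset Y$ be a closed, convex, pointed cone. Given $\kappa>0$, $u_d\in U$, $z_d\in H$ and $w\in Y$, consider the problem

$$
\text{minimize } J(u)=\tfrac12\|Su-z_d\|^2+\tfrac\kappa2\|u-u_d\|^2\quad\text{subject to } w-Gu\in C. \tag{$P$}
$$

We assume that $(P)$ is feasible, so that it has a unique solution $u_0$. This solution need not admit a Lagrange multiplier. Conical regularization [1] addresses the difficulty by enlarging $C$ to a cone with interior points.

Fix $\beta^*\in Y^*$ of norm one and strictly positive on $C\setminus\{0\}$. Such a functional exists when $Y$ is separable, as is assumed in [2]. Put $\Theta=\{y\in C:\beta^*(y)=1\}$ and let $B_Y$ be the closed unit ball of $Y$. The Henig dilating cones [3,4] are

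$$
C_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y),\qquad 0<\varepsilon<1,
$$

and we set $C_0=C$. Let $u_\varepsilon$ be the unique solution of

$$
\text{minimize } J(u)\quad\text{subject to } u\in F_\varepsilon:=\{u\in U: w-Gu\in C_\varepsilon\}. \tag{$P_\varepsilon$}
$$

The regularized trajectory is the map $\Phi(\varepsilon)=u_\varepsilon$ on $[0,1)$. Its image is denoted by $\Gamma$, and its set of weak limiting directions by

$$
\mathbb T=\Big\{d\in U:\ \frac{u_{\varepsilon_n}-u_0}{\|u_{\varepsilon_n}-u_0\|}\rightharpoonup d\ \text{ for some }\varepsilon_n\downarrow0\Big\}.
$$

López and Sama [5] (see also [6]) obtained improved error estimates under the condition

$$
\text{there is } c>0 \text{ such that } -DJ(u_0)(d)\ge c\ \text{ for all } d\in\mathbb T. \tag{1}
$$

Khan and Sama [2] related (1) to optimization along the trajectory. Under the assumptions (A1) and (A2) recalled below, their main results are the following.

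- Condition (1) holds exactly when $u_0$ is a strict local minimizer of $-J$ on $\Gamma$ [2, Theorem 3.1].
- Under (1), the point $\varepsilon=0$ is a local proper minimizer of $\Phi$ for certain Bishop–Phelps cones. It is a strong minimizer if $\Phi$ is also pseudoconvex [2, Theorem 3.3].
- Suppose that $\Phi$ is stable, meaning that $\|u_\varepsilon-u_0\|=O(\varepsilon)$, and that the contingent derivative of $G\circ\Phi+C$ at $(0,Gu_0)$ has domain $\mathbb R_+$. Then $\varepsilon=0$ is a strict local minimizer of the state trajectory $G\circ\Phi$ for the cone $C$ [2, Theorem 3.6].

The last theorem has by far the longest derivation. It rests on Lemmas 2.1, 2.3 and 2.4 and Propositions 2.6 and 3.5 of [2]. It also uses the KKT system of $(P_\varepsilon)$, results from [5,6], the calculus of contingent epiderivatives [7–9], and a sufficient condition for strict efficiency from [10]. We know of no other proof.

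In Theorem 3.4 we replace this chain by one observation. The residual $w-Gu_\varepsilon$ is not interior to $C_\varepsilon$, whereas every point of $w-Gu_0+C$ is the center of a ball in $C_\varepsilon$ whose radius is a fixed multiple of $\varepsilon$. The resulting lower bound on their distance is precisely strict minimality. Neither stability, nor the domain hypothesis, nor (1) is needed.

We also prove the other two theorems. For the first, we keep the Taylor expansion and weak compactness used in [2], and obtain both implications from one formula. For the second, one inequality gives both conclusions, and no description of the weak contingent cone of $\Gamma$ is required. The only outside facts used in the proofs are textbook properties of convex minimization and weak convergence in Hilbert spaces.

### Notation and preliminaries

As in [2], we assume throughout:

**(A1)** $w-Gu_0\ne0$.

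**(A2)** $u_\varepsilon\ne u_0$ for all sufficiently small $\varepsilon>0$.

We write $h_\varepsilon=u_\varepsilon-u_0$, and $d_\varepsilon=h_\varepsilon/\|h_\varepsilon\|$ when $h_\varepsilon\neq0$. The sets $F_\varepsilon$ are closed and convex, they increase with $\varepsilon$, and

$$
\bigcap_{0<\varepsilon<1}F_\varepsilon=F_0. \tag{2}
$$

This is well known [4] and is checked as follows. If $y=t(\theta+\varepsilon b)$ with $t\ge0$, $\theta\in\Theta$ and $b\in B_Y$, then $\|y\|\ge\beta^*(y)\ge t(1-\varepsilon)$. Hence $\operatorname{dist}(y,C)\le t\varepsilon\le\varepsilon\|y\|/(1-\varepsilon)$. The outer inequality extends to all $y\in C_\varepsilon$ by continuity, so $\bigcap_{\varepsilon>0} C_\varepsilon=C$.

The point $u_0$ is a *strict local minimizer* of $-J$ on $\Gamma$ if, for some $\alpha>0$,

$$
J(u_0)-J(u)\ge\alpha\|u-u_0\|\quad\text{for all } u\in\Gamma \text{ near } u_0. \tag{3}
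$$

The contingent cone $T(A,a)$ consists of the limits of sequences $t_n(a_n-a)$ with $t_n\ge0$, $a_n\in A$ and $a_n\to a$. Let $f$ map $[0,1)$ into a Hilbert space ordered by a closed, convex, pointed cone $K$. The point $0$ is

- a *local proper minimizer* [11] if, for some $\eta>0$, both $f([0,\eta))-f(0)$ and $T(f([0,\eta))+K,f(0))$ meet $-K$ only at the origin;
- a *strong minimizer* if $f(\varepsilon)-f(0)\in K$ for all $\varepsilon\in[0,1)$;
- a *strict local minimizer* (of order one) [12] if there is $\alpha>0$ such that $\|f(\varepsilon)+z-f(0)\|\ge\alpha\varepsilon$ for all $z\in K$ and all small $\varepsilon>0$. Equivalently, $f(\varepsilon)+K$ misses the open ball with center $f(0)$ and radius $\alpha\varepsilon$.

Finally, $\Phi$ is *$\tau^w$-pseudoconvex* at $(0,u_0)$ if for every $\varepsilon\in[0,1)$ there are $t_n\ge0$ and $\varepsilon_n\to0$ in $[0,1)$ such that

$$
t_n\varepsilon_n\to\varepsilon,\qquad t_nh_{\varepsilon_n}\rightharpoonup h_\varepsilon. \tag{4}
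$$

In the notation of [2], this says that $\Phi(\varepsilon)\in u_0+D_c^w\Phi(0,u_0)(\varepsilon)$ for every $\varepsilon\in[0,1)$. Some of these definitions are misprinted in the preliminaries of [2]. We have stated them in the form in which the proofs there use them.

## 2 Two basic results

The following lemmas serve Theorems 3.1 and 3.2. They are not needed for Theorem 3.4. The first contains the convergence $u_\varepsilon\to u_0$, known from [1]. It also contains a converse, which is needed because (3) is local in $u$ rather than in $\varepsilon$.

**Lemma 2.1** *For $0\le\eta\le\varepsilon<1$,*

$$
J(u_\eta)-J(u_\varepsilon)\ge\tfrac\kappa2\|u_\eta-u_\varepsilon\|^2. \tag{5}
$$

*Moreover, for any sequence $\{\varepsilon_n\}\subset[0,1)$, we have $u_{\varepsilon_n}\to u_0$ if and only if $\varepsilon_n\to0$.*

*Proof* Since $u_\eta\in F_\varepsilon$, optimality gives $DJ(u_\varepsilon)(u_\eta-u_\varepsilon)\ge0$. Expanding $J$ at $u_\varepsilon$ yields (5).

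As $\varepsilon\downarrow0$, the values $J(u_\varepsilon)$ increase to a limit not exceeding $J(u_0)$, so $u_\varepsilon$ is Cauchy by (5). Its limit lies in $F_0$ by (2) and has value at most $J(u_0)$. It therefore equals $u_0$.

Conversely, for each small $\eta>0$, (A2) and (5) give $J(u_\varepsilon)\le J(u_\eta)<J(u_0)$ for all $\varepsilon\ge\eta$. Thus $u_{\varepsilon_n}\to u_0$ forces $\varepsilon_n<\eta$ for large $n$. □

**Lemma 2.2** *The set $\mathbb T$ is a nonempty subset of the closed unit ball, and for every $\ell\in U^*$,*

$$
\liminf_{\varepsilon\downarrow0}\ell(d_\varepsilon)=\min_{d\in\mathbb T}\ell(d).
$$

*Proof* Each $d\in\mathbb T$ is a weak limit of unit vectors $d_{\varepsilon_n}$, so $\|d\|\le1$ and $\ell(d)$ is at least the lower limit. A sequence $d_{\varepsilon_n}$ realizing the lower limit has a weakly convergent subsequence. Its limit lies in $\mathbb T$ and gives equality. □

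## 3 Scalar and vector minimality along the regularized trajectory

We start with the scalar problem of minimizing $-J$ on $\Gamma$, treated in [2, Theorem 3.1].

**Theorem 3.1** *Assume (A1) and (A2). Then*

$$
\liminf_{u\to u_0,\ u\in\Gamma\setminus\{u_0\}}\frac{J(u_0)-J(u)}{\|u-u_0\|}=\min_{d\in\mathbb T}\big(-DJ(u_0)(d)\big). \tag{6}
$$

*Consequently, $u_0$ is a strict local minimizer of $-J$ on $\Gamma$ if and only if (1) holds. More precisely, (3) implies (1) with $c=\alpha$, and (1) implies (3) for every $\alpha\in(0,c)$.*

*Proof* By Lemma 2.1, the left side of (6) is the lower limit, as $\varepsilon\downarrow0$, of

$$
\frac{J(u_0)-J(u_\varepsilon)}{\|h_\varepsilon\|}=-DJ(u_0)(d_\varepsilon)+O(\|h_\varepsilon\|),
$$

and $h_\varepsilon\to0$. Apply Lemma 2.2 with $\ell=-DJ(u_0)$. □

Next we order $U$ by the cone

$$
D_\delta=\{u\in U:-DJ(u_\delta)(u)\ge k\|u\|\},
$$

where, as in [2], the parameters $\delta\in[0,1)$ and $k>0$ satisfy

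$$
-DJ(u_\delta)(d)\ge k\quad\text{for all } d\in\mathbb T. \tag{7}
$$

The following statement contains [2, Theorem 3.3].

**Theorem 3.2** *Assume (A1) and (A2). If (1) holds and $0<k<c$, then (7) holds for all sufficiently small $\delta\ge0$. For any $\delta$ and $k$ satisfying (7), the point $\varepsilon=0$ is a local proper minimizer of $\Phi$ for the cone $D_\delta$. If $\Phi$ is also $\tau^w$-pseudoconvex at $(0,u_0)$, then this point is a strong minimizer.*

*Proof* The first assertion holds because $DJ(u_\delta)\to DJ(u_0)$ in norm and $\mathbb T$ lies in the unit ball.

Assume (7), put $\ell=-DJ(u_\delta)$, and take $k'\in(0,k)$. By Lemma 2.2 there is $\eta>0$ such that

$$
\ell(h_\varepsilon)\ge k'\|h_\varepsilon\|\quad\text{for } 0\le\varepsilon<\eta. \tag{8}
$$

The closed half-space $\{\ell\ge0\}$ therefore contains $\Phi([0,\eta))+D_\delta-u_0$, and hence also $T(\Phi([0,\eta))+D_\delta,u_0)$. This half-space meets $-D_\delta$ only at the origin, which proves local proper minimality.

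Now suppose that $\Phi$ is $\tau^w$-pseudoconvex. Fix $\varepsilon\in[0,1)$ and take $t_n,\varepsilon_n$ as in (4). By (8), $\ell(t_nh_{\varepsilon_n})\ge k'\|t_nh_{\varepsilon_n}\|$ for large $n$. Weak lower semicontinuity of the norm gives $\ell(h_\varepsilon)\ge k'\|h_\varepsilon\|$. Letting $k'\uparrow k$, we obtain $h_\varepsilon\in D_\delta$. □

The half-space step is the classical linear scalarization argument for proper minimality; see [11,13].

**Remark 3.3** If (1) holds and $k$ may be chosen small, then strong minimality does not require pseudoconvexity. By Theorem 3.1, there are $\alpha,r>0$ such that (3) holds when $\|u-u_0\|<r$. Put $2k_0=\min\{\alpha,\kappa r/2\}$. Using convexity, and then (3) if $\|h_\varepsilon\|<r$ or (5) otherwise, we get

$$
-DJ(u_0)(h_\varepsilon)\ge J(u_0)-J(u_\varepsilon)\ge2k_0\|h_\varepsilon\|\quad\text{for all }\varepsilon\in[0,1).
$$

Hence $\Gamma\subset u_0+D_\delta$ whenever $0<k\le k_0$ and $\|DJ(u_\delta)-DJ(u_0)\|\le k_0$.

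We turn to the state trajectory. The next theorem contains [2, Theorem 3.6 and Corollary 3.7]. Its proof uses the standard reason why Henig cones have interior points [4]: if $y\in C\setminus\{0\}$ and $t=\beta^*(y)$, then $y/t\in\Theta$, and so

$$
y+\varepsilon\beta^*(y)B_Y=t\,(y/t+\varepsilon B_Y)\subset C_\varepsilon. \tag{9}
$$

**Theorem 3.4** *Assume (A1) and (A2), and put $\rho=\beta^*(w-Gu_0)$. Then $\rho>0$, and there is $\varepsilon_0\in(0,1)$ such that*

$$
\|Gu_\varepsilon+z-Gu_0\|\ge\rho\,\varepsilon\quad\text{for all } z\in C,\ 0<\varepsilon\le\varepsilon_0. \tag{10}
$$

*Thus $\varepsilon=0$ is a strict local minimizer of $G\circ\Phi$ for the cone $C$.*

*Proof* We have $\rho>0$ by (A1). Let $\hat u$ be the minimizer of $J$ on all of $U$. If $\hat u\in F_0$, then $u_\varepsilon=\hat u$ for every $\varepsilon$, contrary to (A2). By (2), there is therefore $\varepsilon_0\in(0,1)$ with $\hat u\notin F_{\varepsilon_0}$.

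Let $0<\varepsilon\le\varepsilon_0$. Then $w-Gu_\varepsilon\notin\operatorname{int}C_\varepsilon$. Otherwise $u_\varepsilon$ would be an unconstrained local minimizer of the convex function $J$, which would give $\hat u=u_\varepsilon\in F_{\varepsilon_0}$.

For $z\in C$, the point $y=w-Gu_0+z$ lies in $C$ and satisfies $\beta^*(y)\ge\rho$. By (9), the open ball with center $y$ and radius $\rho\varepsilon$ lies in $\operatorname{int}C_\varepsilon$, so it does not contain $w-Gu_\varepsilon$. Since $y-(w-Gu_\varepsilon)=Gu_\varepsilon+z-Gu_0$, this is (10). □

**Remark 3.5** Taking $z=0$ in (10) gives $\varepsilon/\|u_\varepsilon-u_0\|\le\|G\|/\rho$ for $0<\varepsilon\le\varepsilon_0$. In [2], control of this quotient is an input, taken from [5, Lemma 3.1]. We claim no novelty for its boundedness.

## 4 Examples

We revisit the two examples of [2,5], the first in rescaled form.

**Example 4.1** The constant $\rho$ in (10) cannot be increased in general. Take $U=Y=\mathbb R^2$, $C=\mathbb R_+\times\{0\}$, $\beta^*(y)=y_1$, $G=-I$, $w=0$ and $J(u)=\frac12\|u-(1,1)\|^2$. Then $u_0=(1,0)$ and $\rho=1$.

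For $\varepsilon=\sin\varphi$ with $0<\varphi<\pi/4$, the cone $C_\varepsilon$ is the sector of half-angle $\varphi$ about $C$. Projecting $(1,1)$ onto it gives

$$
u_\varepsilon=(\cos\varphi+\sin\varphi)(\cos\varphi,\sin\varphi).
$$

The first coordinate is at least $1$, so

$$
\inf_{z\in C}\|Gu_\varepsilon+z-Gu_0\|=\operatorname{dist}(u_\varepsilon,u_0+C)=\varepsilon(\cos\varphi+\sin\varphi)=\rho\varepsilon+O(\varepsilon^2).
$$

**Example 4.2** Theorem 3.4 covers trajectories that are not stable. Take $U=\mathbb R$ and $Y=L^2[0,1]$, with $C$ the cone of nonnegative functions and $\beta^*(f)=\int_0^1f$. Let $J(u)=u^2/2$ and $(w-Gu)(t)=u-t$. Then $u_0=1$ and $\rho=1/2$.

Put $s=\varepsilon^{2/3}/2$. The positive part of the function $t\mapsto1-s-t$ has integral $(1-s)^2/2$. Its negative part has norm $(s^3/3)^{1/2}=\varepsilon/\sqrt{24}$, which is at most $\varepsilon(1-s)^2/2$ for small $\varepsilon$. By (9), $1-s\in F_\varepsilon$, and hence

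$$
|u_\varepsilon|\le1-\tfrac12\varepsilon^{2/3}.
$$

Thus (A1) and (A2) hold, but $\Phi$ is not stable. Theorem 3.4 applies, while [2, Theorem 3.6] does not.

Here $\mathbb T=\{-1\}$, so (1) holds with $c=1$. The quotient in (6) equals $(1+u_\varepsilon)/2<1$ at $u=u_\varepsilon$. The restriction $\alpha<c$ in Theorem 3.1 is therefore necessary in general.

## 5 Conclusions

Under (A1) and (A2), the three minimality theorems of [2] can be proved without multipliers or set-valued calculus. The two theorems in the space $U$ follow from the convergence of the trajectory and the lower-limit formula of Lemma 2.2. Strict minimality of the state trajectory follows from the ball inclusion (9), and it holds whether or not the trajectory is stable. In particular, this property cannot distinguish stable trajectories from unstable ones.
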